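\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\trace}{Trace}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\bO}{\mathcal{O}}

\title{A Matching Lower Bound for the Away-Step Algorithm\\ for the A-Optimal Experimental Design Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahipa\c{s}ao\u{g}lu's iteration bound for the Frank-Wolfe algorithm with away steps for A-optimal design has leading term $\omega/\eps$, where $\eps$ is the tolerance and $\omega$ is an assumed bound on the prediction variances along the run. We show that this term cannot be improved for the algorithm as stated there, with uniform start and exact line search. For each fixed $K$, all large $\omega$ and all $\eps$ below an absolute constant, we construct a problem with at most $K\omega^{1/K}$ points that takes at least $c_K\,\omega/\eps$ iterations. For each fixed $\beta>0$, problems with only $\bO(\ln\omega)$ points can take $\Omega(\omega^{1-\beta}/\eps)$ iterations. The same lower bounds hold for every matrix mean with a finite negative exponent.
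\end{abstract}

\section{Optimal Experimental Design}

Suppose that an observation taken at a regression vector $x\in\R^n$ has mean $x^T\vartheta$, where $\vartheta$ is unknown, and that the errors are independent with equal variance. The available vectors $x_1,\dots,x_m$ span $\R^n$ and form the columns of a matrix $X$. A \emph{design} is a probability vector $u\in\R^m$, and its information matrix is $M(u)=\sum_i u_ix_ix_i^T$. For $-\infty<p<0$, let $\phi_p(M)=(\frac1n\trace M^p)^{1/p}$, with $\phi_p(M)=0$ if $M$ is singular, and consider
\[
(\mathcal D_p)\qquad \max_u\ g_p(u):=\ln\phi_p(M(u)),\qquad \sum_i u_i=1,\quad u\ge0 .
\]
The case $p=-1$ is the A-optimal design problem, which asks to minimize $\trace M(u)^{-1}$. The limit $p\to0$ is the D-optimal design problem. When $M(u)\succ0$, put
\[
\gamma_i(u):=\frac{x_i^TM(u)^{p-1}x_i}{\trace M(u)^p},\qquad \omega_i(u):=x_i^TM(u)^{-1}x_i .
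\]
The function $g_p$ is concave, and its derivative at $u$ towards the $i$th vertex of the simplex is $\gamma_i(u)-1$. The number $\omega_i(u)$ is the normalized variance of the prediction at $x_i$.

\begin{definition}
The \emph{violation} of point $i$ is $|\gamma_i(u)-1|$ if $u_i>0$, and $\max\{\gamma_i(u)-1,0\}$ if $u_i=0$. A design is \emph{$\eps$-approximate optimal} if no violation exceeds $\eps$.
\end{definition}

\section{Existing Algorithms and Bounds}

The method studied here combines Fedorov's algorithm \cite{Fed} with the away steps of Wolfe \cite{Wol} and Atwood \cite{Atw}. For $p=-1$ it is Algorithm 2 of Ahipa\c{s}ao\u{g}lu \cite{Ahi}, whose numbering we keep. Unit vectors are written $e_j$.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm 2.} \textbf{Input:} $X\in\R^{n\times m}$ and a tolerance $\eps>0$.\\[2pt]
\textbf{Step 0.} Set $u_i=1/m$ for all $i$.\\
\textbf{Step 1.} Choose a point $j$ of largest violation (the \emph{pivot}). If its violation is at most $\eps$, \textbf{stop}.\\
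\textbf{Step 2.} Replace $u$ by the design $(1-\tau)u+\tau e_j$ that maximizes $g_p$, where $\tau$ has the sign of $\gamma_j(u)-1$. \textbf{Go to} Step 1.}}
\end{center}

An iteration that sets the weight of the pivot to zero is a \emph{drop step}. Algorithm 1 of \cite{Ahi} is the version without away steps: it pivots on the largest $\gamma_j$ and stops when $\gamma_j\le1+\eps$. Both are analysed in \cite{Ahi} under the following hypothesis.

\begin{assumption}\label{ass}
Every iterate $u$ satisfies $\omega_i(u)\le\omega$ for $i=1,\dots,m$.
\end{assumption}

For $p=-1$, Lemma 8 of \cite{Ahi} bounds the number of iterations of Algorithm 2 by $\bO(m+\eps^{-1})$, with a constant that is linear in $\omega$. With $\omega$ displayed, its proof gives
\begin{equation}\label{upper}
\bO(m+\omega\ln m+\omega/\eps).
\end{equation}

The D-criterion needs no such hypothesis. Building on Khachiyan \cite{Kha} and using the starting point of Kumar and Y{\i}ld{\i}r{\i}m \cite{KY}, Todd and Y{\i}ld{\i}r{\i}m \cite{TY} proved that the away-step method takes $\bO(n\ln n+n/\eps)$ iterations on all data. Its local linear convergence was proved in \cite{AST}, and its global linear convergence by Zhao \cite{Zha}. For trace criteria, Hendrych, Besan\c{c}on and Pokutta \cite{HBP} obtained guarantees for Frank-Wolfe methods from generalized self-concordance, again with constants that depend on the data. One might therefore hope that a better analysis would replace $\omega$ in (\ref{upper}) by $n$, or at least by a polynomial in $m$ and $\ln\omega$.

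The lower bounds that we know of do not address this. Those based on sparsity \cite{Jag,Gar} allow away steps, but are at most linear in the number of variables. Those of Canon and Cullum \cite{CC} and Halbey et al.\ \cite{Hal} concern quadratic objectives and the method without away steps. The exponential example of De Loera, Haddock and Rademacher \cite{DHR} concerns the exact termination of Wolfe's minimum-norm-point method.

\section{The Lower Bound}

Since $\sum_iu_i\omega_i(u)=n$, we always have $\omega\ge n$. An example can separate the role of $\omega$ from that of the dimension only if $\omega$ is much larger than $m$ and $n$. The parameter $K$ below controls this separation.

\begin{theorem}\label{main}
There are absolute constants $C\ge 2$ and $\eps_0>0$ with the following property. Let $-\infty<p<0$ and $0<\eps\le\eps_0$, and let $b,K\ge1$ be integers. Then there is a matrix $X\in\R^{n\times m}$ with $m\le 2n$ and $m\le CbK$ on which Algorithm 2, with tolerance $\eps$ and any rule for breaking ties, behaves as follows:
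\begin{itemize}
\item[a.] it performs at least $(b+1)^K/(7\eps)$ iterations;
\item[b.] Assumption \ref{ass} holds for the whole run with $\omega=(Cb)^K$;
\item[c.] every iterate $u$ satisfies $g_p^*-g_p(u)\ge\ln(1+\eps/3)$, where $g_p^*$ is the optimal value.
\end{itemize}
If $p=-1$ and $1/\eps$ is an integer, the entries of $X$ are rationals with $\bO(\ln(\omega/\eps))$ bits.
\end{theorem}

\begin{corollary}\label{cor}
Let $-\infty<p<0$ and $0<\eps\le\eps_0$.
\begin{itemize}
\item[a.] For every $K\ge1$ and $\omega\ge C^K$, there is a problem with $m\le K\omega^{1/K}$ on which Algorithm 2 satisfies Assumption \ref{ass} and takes at least $\omega/(7C^K\eps)$ iterations.
\item[b.] For every fixed $\beta\in(0,1)$, there are problems with arbitrarily large $\omega$ and $m=\bO(\ln\omega)$ on which Algorithm 2 satisfies Assumption \ref{ass} and takes at least $\omega^{1-\beta}/(7\eps)$ iterations.
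\end{itemize}
\end{corollary}
\begin{proof}
For (a), take $b=\lfloor\omega^{1/K}/C\rfloor$. For (b), take $b=\lceil C^{1/\beta}\rceil$, so that $(Cb)^{1-\beta}\le b$, and let $K$ grow.
\end{proof}

For $p=-1$, fixed $K$ and $\eps\le\min\{\eps_0,1/\ln m\}$, part (a) matches (\ref{upper}) up to a constant factor. Part (b) excludes every bound of the form $\mathrm{poly}(m,n)\,\omega^{a}f(\eps)$ with $a<1$, whatever the function $f$. Part (c) of the theorem shows that the stopping rule is not to blame: the objective itself stays away from its optimum throughout these runs.

\begin{remark}
Since $m\le2n$, the uniform design has $\omega_i\le m\le2n$ for all $i$. It is therefore 1-approximate optimal for the D-criterion, which is the accuracy required of the warm start in Algorithm 2-MV of \cite{Ahi}. That requirement alone thus cannot give a better dependence on $\omega$. We make no claim about other starting designs.
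\end{remark}

\begin{remark}
Two ideas in the proof have precedents. Counters driven by the descent of an energy function were built for symmetric neural networks by Haken and Luby \cite{HL} and by \v{S}\'{\i}ma and Orponen \cite{SO}. From that literature we take the device of placing units on widely separated scales, so that a symmetric interaction acts almost in one direction. Very long regression vectors were used by Madan et al.\ \cite{MSTX} to produce poor local optima for exchange methods for exact A-optimal designs. The additional difficulty here is quantitative. To match (\ref{upper}), each level of the counter must multiply the number of iterations by $b$ while multiplying the variances by only $\bO(b)$, and the whole count must be repeated $\Omega(1/\eps)$ times.
\end{remark}

\section{A Family of Design Problems}\label{sec:family}

A step towards a very long vector moves very little weight. It can nevertheless change $\gamma_i$ by order $\eps$ for still longer vectors, and the pivot rule will then attend to those. We call such vectors \emph{gates} and arrange them into a counter with $K$ digits in base $b+1$. Two families of \emph{clock} points, between which the algorithm zigzags, restart the counter. The remaining \emph{ballast} points carry most of the weight and are never pivots.

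Let $R$ be a large integer and put $\eps_0=1/R$. In the estimates below, the constants hidden in $\bO(\cdot)$ are independent of $R,b,K,\eps$ and $p$. Finitely many estimates require $R$ to exceed an absolute constant; we fix $R$ to meet all of them, and then choose $C$. Put
\[
N=3bK,\qquad B=10^5N,\qquad \theta=\frac{\eps}{1.999},\qquad G=\frac{16}{2+9\theta},\qquad s=\lceil\sqrt b\,\rceil .
\]

There are $K$ \emph{levels}, and level $l$ is \emph{deeper} than level $k$ if $l>k$. Each level has $b$ \emph{cells}. Each cell has three gates: a \emph{flag} $F$, a \emph{quench} $Q$ and a \emph{pulse} $P$. For a cell at level $k$, define
\[
\Lambda_F=R^{3k-2}s^{k-1},\quad \Lambda_Q=R\Lambda_F,\quad \Lambda_P=R^2\Lambda_F,\qquad
d_F=2+\frac{k}{100K},\quad d_Q=d_P=0 .
\]
The largest scale is $\Lambda:=R^{3K}s^{K-1}$. The influence $c_{jg}$ of gate $g$ on gate $j$ is defined as follows. We set $c_{gg}=1$, and within each cell
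\[
c_{QF}=-2,\qquad c_{PF}=-3,\qquad c_{PQ}=2 .
\]
We set $c_{jP}=1$ whenever $P$ is a pulse and $j$ is a gate at a deeper level. All other $c_{jg}$ are zero. For every gate $g$,
\begin{equation}\label{weak}
\sum_{j\ne g}|c_{jg}|\,\Lambda_g^2/\Lambda_j^2\le 4R^{-2}.
\end{equation}
Indeed, the sum is $2R^{-2}+3R^{-4}$ for a flag, $2R^{-2}$ for a quench, and at most $\sum_{i\ge1}3b\,R^{4-6i}s^{-2i}$ for a pulse.

The space has two coordinates named $0$ and $*$, one coordinate for each of the $N$ gates, and $B-2N-1$ padding coordinates, indexed by $a$. We first define auxiliary vectors $z_i$:
\begin{itemize}
\item $B$ ballast vectors: $e_0\pm e_g$ for each gate $g$, $e_0+e_a$ for each $a$, and $e_0-\sum_ae_a$;
\item $16N$ clock vectors: $7N$ copies of $z_+=e_0+e_*$ and $9N$ copies of $z_-=(1+\theta)e_0-e_*$;
\item for each gate $g$, the vector
\[
z_g=(1+\theta d_g)(e_0-Ge_*)+\sum_jc_{jg}\frac{\Lambda_g^2}{\Lambda_j}\,e_j .
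\]
\end{itemize}
The regression vectors are $x_i=Dz_i$, where $D=\Diag(1,L,\dots,L)$ fixes coordinate $0$ and $L$ is a large integer chosen in Lemma \ref{red}. Thus $n=B-N+1$ and $m=B+17N$, so that $m\le2n$ and $m=\bO(bK)$.

We work with unnormalized weights $w\ge0$, which represent the design $u=w/W$ with $W=\sum_iw_i$. Initially all $w_i=1$, and an iteration changes only the weight of its pivot. Let $Z(w)=\sum_iw_iz_iz_i^T$, and let $\mathcal W$ be the compact set of weights with $W\le10B$ and $w_i\ge1$ for all ballast and clock points.

\begin{lemma}[Variances]\label{var}
For $w\in\mathcal W$ we have $Z(w)\succeq I/2$ and $\omega_i(u)\le(Cb)^K$ for all $i$.
\end{lemma}
\begin{proof}
For $h\in\R^n$,
\begin{equation}\label{ballast}
\sum_{i\text{ ballast}}(z_i^Th)^2=Bh_0^2+2\sum_gh_g^2+\sum_ah_a^2+\Big(\sum_ah_a\Big)^2 .
\end{equation}
One copy of $z_+$ adds $(h_0+h_*)^2\ge h_*^2/2-h_0^2$, which proves the first claim. Next, $\omega_i(u)=Wz_i^TZ(w)^{-1}z_i$. This is at most $W$ if $w_i\ge1$. For a gate it is at most $2W\|z_g\|^2$, and $\|z_g\|^2=\bO(\Lambda_g^2)$ by (\ref{weak}). Hence $\omega_i(u)=\bO(N\Lambda^2)$. Finally $N\Lambda^2\le3K(4R^6b)^K$, since $s^2\le4b$.
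\end{proof}

For large $L$, only the variance of the parameter with index $0$ matters. To express this, define
\begin{equation}\label{ls}
\nu:=\min\Big\{\frac1W\sum_iw_i(z_i^Th)^2:\ h_0=1\Big\}.
\end{equation}
From now on $h$ denotes the minimizer, and $r_i:=z_i^Th$.

\begin{lemma}[Reduction to least squares]\label{red}
Let $\xi=\theta/(RK)$. If $L$ is large enough, then for all $w\in\mathcal W$ and all $i$,
\[
\Big|\gamma_i(u)-\frac{r_i^2}{\nu}\Big|\le\xi,\qquad \Big|\frac{n^{1/p}\phi_p(M(u))}{\nu}-1\Big|\le\xi .
\]
For $p=-1$, an integer $L$ bounded by a polynomial in $N$, $\Lambda$ and $1/\eps$ suffices.
\end{lemma}
\begin{proof}
Write $M=M(u)$ and $Y=WZ(w)^{-1}$, so that $\|Y\|\le2W$. Then $\nu=1/Y_{00}$ and $h=\nu Ye_0$. The trial vector $e_0$ in (\ref{ls}) gives $\nu\le2$, and $\nu\ge1/(2W)$. As $L\to\infty$, uniformly on $\mathcal W$,
\[
M^{-1}=D^{-1}YD^{-1}\to\nu^{-1}e_0e_0^T,\qquad M^{-1}x_i=D^{-1}Yz_i\to(r_i/\nu)e_0 .
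\]
Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $M^{-1}$, with orthonormal eigenvectors $q_1,\dots,q_n$. Then $\lambda_1\to1/\nu$, $\lambda_2\to0$, and $q_1\to e_0$ up to sign. Hence $\trace M^p\to\nu^p$. Also
\[
x_i^TM^{p-1}x_i=\lambda_1^{-1-p}(q_1^TM^{-1}x_i)^2+\sum_{l\ge2}\lambda_l^{1-p}(q_l^Tx_i)^2 .
\]
The first term tends to $\nu^{p-1}r_i^2$. The sum is at most $\lambda_2^{-p}\omega_i(u)$, which tends to $0$ by Lemma \ref{var}. This proves both estimates.

For $p=-1$ the errors are explicit:
\[
0\le\trace M^{-1}-\frac1\nu\le\frac{2nW}{L^2},\qquad 0\le x_i^TM^{-2}x_i-\frac{r_i^2}{\nu^2}\le\frac{4W^2\|z_i\|^2}{L^2}.
\]
Since $\nu\le2$, and $r_i^2/\nu\le\omega_i(u)$ by the Cauchy-Schwarz inequality, the last claim follows.
\end{proof}

We fix such an $L$, of polynomial size when $p=-1$. The statement about bit lengths in Theorem \ref{main} then follows from the formulae for the $z_i$.

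\begin{remark}
The repeated columns are only a convenience. The proof of parts (a)--(c) uses the $x_i$ only through the estimates of Lemmas \ref{var} and \ref{red} on the compact set $\mathcal W$. After increasing $L$ and $C$, these survive a sufficiently small perturbation that makes all the $x_i$ distinct.
\end{remark}

\section{Analysis of the Algorithm}

Define the \emph{score} of point $i$ as $\delta_i=(\gamma_i-1)/(2\theta)$. In this section violations are also measured in units of $2\theta$, so the algorithm stops exactly when none exceeds $0.9995$. We locate each step by testing signs.

\begin{lemma}[Line search]\label{line}
Let $j$ be the pivot, and let $\delta_j(y)$ be its score when $w_j$ is replaced by $y$, whenever the resulting information matrix is nonsingular.
\begin{itemize}
\item[i.] If $\delta_j(y_1)>0>\delta_j(y_2)$ with $0\le y_1<y_2$, then the new weight lies in $(y_1,y_2)$ and the new score of $j$ is zero.
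\item[ii.] If $\delta_j(0)<0$, then the iteration is a drop step.
\end{itemize}
\end{lemma}
\begin{proof}
As $y$ increases, the design moves monotonically towards $e_j$ along the search line. The function $g_p$ is concave on this line, and its derivative has the sign of $\delta_j(y)$.
\end{proof}

Let $w_+$ and $w_-$ be the total weights of the copies of $z_+$ and $z_-$. We describe the weights by
\[
v_g=\frac{\Lambda_g^2w_g}{2\theta},\qquad \mu=w_++w_-,\qquad \sigma=\frac{\mu}{B+\mu},\qquad t=\frac{(1+\theta)w_--w_+}{\theta\mu}.
\]
The last definition is equivalent to
\begin{equation}\label{ratio}
\frac{w_-}{w_+}=\frac{1+\theta t}{1+\theta-\theta t}.
\end{equation}
On $-2\le t\le2$ this ratio is increasing, equals $1+\bO(\theta)$, and varies by a factor of at most $1+9\theta$.

\begin{definition}
The weights are \emph{tame} if all ballast weights equal $1$, all clock weights are at least $1$, $\sigma\le10^{-3}$, $|t|\le2$, every $v_g$ is at most $7$, and the sum of $v_P$ over all pulses is at most $7$.
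\end{definition}

Tame weights lie in $\mathcal W$. The next lemma shows that their scores are almost affine in the new variables, with an error that does not grow with $b$ or $K$. Put $\zeta=10^{-6}$ and $J_0=8t+\sigma/2$.

\begin{lemma}[Scores]\label{score}
For tame weights, each of the following holds with an error of at most $\zeta$:
\begin{gather}
\frac{\nu-1}{\theta}\approx\sigma,\qquad \delta_{\rm ballast}\approx-\frac\sigma2,\qquad \delta_+\approx t-\frac\sigma2,\qquad \delta_-\approx1-t-\frac\sigma2,\label{sclock}\\
\delta_j\approx d_j-J_0-\sum_gc_{jg}v_g\quad\text{for every gate }j.\label{sgate}
\end{gather}
Suppose in addition that all pulses have weight zero. If two cells at different levels have all their weights zero, then the flag of the deeper cell has the strictly larger score.
\end{lemma}
\begin{proof}
By (\ref{ballast}), the stationarity conditions of (\ref{ls}) are $h_a=0$ for the padding coordinates,
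\[
h_j=-\frac{\theta\psi_j}{\Lambda_j}\quad\text{with}\quad\psi_j:=\sum_gc_{jg}v_gr_g
\]
for the gate coordinates, and
\[
h_*=\theta t+\frac G\mu\sum_g(1+\theta d_g)w_gr_g .
\]
Let $\bar r$ be the largest $|r_g|$ over the gates. Tameness gives $\sum_g|c_{jg}|v_g\le49$, so $|\psi_j|\le49\bar r$. It also gives $\sum_gw_g\le14\theta N/R^2$ and $\mu\ge16N$, so $h_*=\theta t+\bO(\theta\bar r/R^2)$. By (\ref{weak}),
\[
r_g=(1+\theta d_g)(1-Gh_*)-\theta\psi_g+\bO(\theta\bar r/R^2).
\]
Thus $|r_g-1|=\bO(\theta(1+\bar r))$. Since $\theta\le1/R$, this forces $\bar r\le2$, and then $r_g=1+\bO(\theta)$ and $\psi_j=\sum_gc_{jg}v_g+\bO(\theta)$. As $G=8+\bO(\theta)$, we find that $(r_i-1)/\theta$ equals, up to $\bO(1/R)$,
\[
0,\qquad t,\qquad 1-t,\qquad d_j-8t-\sum_gc_{jg}v_g
\]
for a ballast point, $z_+$, $z_-$ and a gate $j$, respectively.

By (\ref{ratio}) we have $w_\pm/W=\sigma/2+\bO(\theta)$, and the gates carry a fraction $\bO(\theta)$ of $W$. Hence
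\[
\nu-1=\frac1W\sum_iw_i(r_i^2-1)=\theta\sigma+\bO(\theta/R).
\]
Lemma \ref{red} now gives $\delta_i=(r_i-1)/\theta-\sigma/2+\bO(1/R)$. For large $R$ this proves (\ref{sclock}) and (\ref{sgate}).

For the last claim, take a cell with zero weights. All pulses have weight zero, so $\psi_j=0$ for its three gates. The vector $z_F$ of its flag has no other nonzero gate coordinates, so
\[
r_F=(1+\theta d_F)(1-Gh_*)
\]
holds exactly. Since $(1-Gh_*)^2/\nu\ge1/2$, the value of $r_F^2/\nu$ for the deeper cell is larger by at least $\theta/(100K)>2\xi$. Lemma \ref{red} completes the proof.
\end{proof}

We can now name the states that the algorithm visits.

\begin{definition}
The clock is \emph{low} if $|t-\sigma/2|\le\zeta$ and \emph{high} if $|1-t-\sigma/2|\le\zeta$. A gate is \emph{off} if its weight is zero. It is \emph{on} if, according to its type,
\[
|v_F-2|\le0.02,\qquad |v_Q-4|\le0.05,\qquad |v_P-6|\le0.07 .
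\]
Tame weights are \emph{regular} if the clock is low or high and every gate is on or off. We then write $\bar v_g$ for the integer nearest to $v_g$. A cell is \emph{idle} if $(\bar v_F,\bar v_Q,\bar v_P)=(0,0,0)$ and \emph{done} if this triple is $(2,4,0)$. Regular weights are \emph{at rest} if every cell is idle or done.
\end{definition}

Let the weights be regular. We say that $z_-$ is \emph{due} when the clock is low, and $z_+$ when it is high. By (\ref{sclock}), the due points have score within $2\zeta$ of $1-\sigma$. All other ballast and clock points have violation at most $10^{-3}$.

At most one pulse is on, and $J_0$ is within $0.005$ of $0$ (low) or of $8$ (high). By (\ref{sgate}), the scores of the gates of a cell are therefore within $1/4$ of the \emph{nominal scores}
\begin{equation}\label{nominal}
\bar\delta_F=2-\bar v_F-J,\qquad \bar\delta_Q=2\bar v_F-\bar v_Q-J,\qquad \bar\delta_P=3\bar v_F-2\bar v_Q-\bar v_P-J .
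\end{equation}
Here the \emph{inhibition} $J$ is the sum of two terms: $8$ if the clock is high, and $6$ if a pulse at a shallower level is on. The error is largest for $\delta_P$, where it is at most $0.06+0.1+0.07+0.005+\zeta$. For $J=0$ we will use the following values.
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|}\hline
$(\bar v_F,\bar v_Q,\bar v_P)$ & $(0,0,0)$ & $(2,0,0)$ & $(2,0,6)$ & $(2,4,6)$ & $(2,4,0)$\\ \hline
$(\bar\delta_F,\bar\delta_Q,\bar\delta_P)$ & $(2,0,0)$ & $(0,4,6)$ & $(0,4,0)$ & $(0,0,-8)$ & $(0,0,-2)$\\ \hline
\end{tabular}
\end{center}
The score $-2$ in the last column is not a violation, because that pulse is off.

\begin{lemma}[Start]\label{start}
The first $N$ iterations drop the $N$ gates. After one more iteration the weights are at rest, the clock is low, all cells are idle, and $\sigma\le2\cdot10^{-4}$.
\end{lemma}
\begin{proof}
Suppose that all ballast and clock weights are $1$ and all gate weights lie in $[0,1]$. The ballast and clock terms of (\ref{ls}) are minimized by $e_0+e_*/G$. Every $z_g$ is orthogonal to this vector, so it is the minimizer $h$ whatever the gate weights are. Thus $r_i=1$ for the ballast, $r_+=9/8+\bO(\theta)$, $r_-=7/8+\bO(\theta)$ and $r_g=0$. It follows that $W\nu=B+(15.75+\bO(\theta))N$, and so $|\nu-1|\le2\cdot10^{-5}$. By Lemma \ref{red}, $\gamma_i-1$ is within $10^{-3}$ of
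\[
0,\qquad 17/64,\qquad -15/64,\qquad -1
\]
for these four kinds of points. While some gate has positive weight, such a gate is the pivot, and it is dropped by Lemma \ref{line}(ii).

The next pivot is a copy of $z_+$. Raising its weight lowers $t$ from $1/(G\theta)>2$. While $|t|\le2$ we have $w_+\le10N$ by (\ref{ratio}), so $\sigma\le2\cdot10^{-4}$ and the weights are tame. By (\ref{sclock}), $\delta_+$ is positive at $t=2$ and negative at $t=-2$. The step ends in between with $\delta_+=0$, so the clock is low.
\end{proof}

\begin{lemma}[Reset]\label{reset}
Suppose that the weights are regular and that one of the following holds:
\begin{itemize}
\item[i.] the clock is low, one cell at level $k$ is in state $(2,0,6)$, and all other cells at levels $1,\dots,k$ are idle or done;
\item[ii.] the clock is high, all pulses are off, and $k=0$.
\end{itemize}
Then the algorithm drops all the gates that are on at levels deeper than $k$ before it stops or changes any other weight.
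\end{lemma}
\begin{proof}
The deeper levels have $J\ge6$, and their pulses are off. By (\ref{nominal}), a gate there has nominal score at most $-6$ if it is on, and at most $0$ if it is off. Every point outside these levels has violation at most $4.25$. So if some deeper gate is on, such a gate is the pivot. With its weight set to zero, the weights would be regular and its nominal score would be at most $4-J\le-2$. It is therefore dropped. The hypothesis still holds after the drop, and we repeat the argument.
\end{proof}

\begin{lemma}[Increment]\label{inc}
Suppose that the weights are at rest, the clock is low, and $k$ is the deepest level that has an idle cell. After four or more iterations, all with regular weights, one idle cell at level $k$ has become done, all deeper cells are idle, and no other weight has changed.
\end{lemma}
\begin{proof}
The flags of idle cells have violation at least $1.75$, and all other points have violation less than $1.1$. By the last part of Lemma \ref{score}, the pivot is the flag $F$ of an idle cell at level $k$. We follow this cell through the table. Three of the steps raise some $v_g$ from zero. In each of them the weights are tame for $0\le v_g\le7$, and (\ref{sgate}) gives a negative score at $v_g=7$. Lemma \ref{line}(i) and (\ref{sgate}) then determine the new $v_g$ up to $\zeta$.
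\begin{enumerate}
\item The step on $F$ gives $v_F\approx d_F-J_0$. So $|v_F-2|\le0.015+\zeta$, and $F$ is on.
\item In state $(2,0,0)$ the pulse has nominal score $6$, and no other violation exceeds $4.25$. The step on $P$ gives $v_P\approx3v_F-J_0$. So $|v_P-6|\le0.065+\zeta$, and $P$ is on.
\item By Lemma \ref{reset}(i), all deeper cells now become idle. Their gates then have nominal scores at most $-4$.
\item The quench has nominal score $4$, and no other violation exceeds $2.25$. The step on $Q$ gives $v_Q\approx2v_F-J_0$. So $|v_Q-4|\le0.045+\zeta$, and $Q$ is on.
\item In state $(2,4,6)$ the pulse has nominal score $-8$ and is the pivot. With its weight set to zero its nominal score would be $-2$, so it is dropped.
\end{enumerate}
The cell is now done.
\end{proof}

\begin{lemma}[Clock step]\label{tick}
Suppose that the weights are at rest, and that either the clock is low and all cells are done, or the clock is high and all cells are idle. If the algorithm stops, then $\sigma\ge4\cdot10^{-4}$. Otherwise the next iteration switches the clock between low and high, leaves the weights at rest, and multiplies $\sigma$ by at most $1+9\theta$.
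\end{lemma}
\begin{proof}
No gate has violation above $1/4$. The largest violation is that of the due points, which is within $2\zeta$ of $1-\sigma$. Comparing with $0.9995$, we see that stopping implies $\sigma\ge5\cdot10^{-4}-2\zeta$, and continuing implies $\sigma\le5\cdot10^{-4}+2\zeta$.

In the second case, raise the weight of the pivot until $t=2$ if the pivot is $z_-$, or until $t=-2$ if it is $z_+$. By (\ref{ratio}), $\mu$ and hence $\sigma$ grow by a factor of at most $1+9\theta$, so the weights stay tame. At the end of this interval the pivot has a negative score by (\ref{sclock}). The step thus ends inside the interval with score zero. By (\ref{sclock}), the clock has switched.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For weights at rest, read the numbers of done cells at levels $1,\dots,K$ as the digits of an integer in base $b+1$, with level $K$ least significant. After Lemma \ref{start} this integer is $0$ and the clock is low. Each application of Lemma \ref{inc} adds exactly $1$ to it. A complete count, which ends with all cells done, therefore takes at least
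\[
4\big((b+1)^K-1\big)\ge2(b+1)^K
\]
iterations. The clock then goes high (Lemma \ref{tick}), all cells become idle (Lemma \ref{reset}(ii)), the clock goes low (Lemma \ref{tick}), and the next count begins. The algorithm can stop only in the two situations of Lemma \ref{tick}, so this describes the whole run. In particular all iterates lie in $\mathcal W$, and Lemma \ref{var} gives (b).

Before the algorithm can stop, $\sigma$ must grow from at most $2\cdot10^{-4}$ to at least $4\cdot10^{-4}$. This takes at least $\ln2/(9\theta)\ge1/(7\eps)$ clock steps. The first, third, fifth, \dots\ of these are each preceded by a complete count. This proves (a).

For (c), every tame iterate has $\nu\le1+0.002\,\theta$ by (\ref{sclock}). Compare it with the point of $\mathcal W$ that has ballast weights $1$, gate weights $0$, and $w_+=w_-=9B/2$ spread equally over the copies. Here $W=10B$. Since $r_++r_-=2+\theta$, equation (\ref{ballast}) gives
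\[
\nu\ge\frac{B+9B(1+\theta/2)^2}{10B}\ge1+0.9\,\theta .
\]
By Lemma \ref{red}, the ratio of the two values of $\phi_p$ is at least $1+0.8\,\theta\ge1+\eps/3$. The iterates before the first tame one are no better, because $g_p$ never decreases along the run.
\end{proof}

\section{Comparison with the Algorithm without Away Steps}

In the experiments of \cite{Ahi}, away steps usually save a great deal of time. On our problems they can have the opposite effect. We show this by using $\ln\det M(u)$ as a measure of progress, as Khachiyan \cite{Kha} did for the D-criterion.

\begin{proposition}\label{alg1}
Let $p=-1$, let $X$ be the matrix of Section \ref{sec:family}, and put $\omega=(Cb)^K$. Then Algorithm 1 with tolerance $\eps$ stops after $\bO(n\eps^{-2}\ln(\omega/\eps))$ iterations.
\end{proposition}
\begin{proof}
Let $T=\trace M(u)^{-1}$. Lemma 5 of \cite{Ahi} states that $T$ is at most $\max_i\gamma_i(u)$ times its minimum. By Lemma \ref{red} and the proof of Lemma \ref{start}, the initial value of $T$ is at most $2$, and at most twice the minimum.

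Consider a step of length $\tau$ with pivot $j$, so that $\gamma:=\gamma_j>1+\eps$. Let $\kappa\in[1/2,1]$ be the factor by which it multiplies $T$, and put $q=1-\tau+\tau\omega_j$. The rank-one update formulae give
\[
\kappa(1-\tau)=1-\frac{\tau\gamma}{q},\qquad \gamma_j(u_+)=\frac{\gamma}{\kappa q^2},\qquad \frac{\det M(u_+)}{\det M(u)}=(1-\tau)^{n-1}q ,
\]
where $u_+$ is the new design. Exact line search gives $\gamma_j(u_+)=1$. Hence $q=\sqrt{\gamma/\kappa}\ge\sqrt{1+\eps}$, and
\[
1-\kappa=\tau\sqrt\kappa\,(\sqrt\gamma-\sqrt\kappa)\ge\tau\eps/4 .
\]
Summing over the run and using $1-\kappa\le-\ln\kappa$, we get $\sum\tau\le4\ln2/\eps\le3/\eps$.

All eigenvalues of $M(u)$ stay in $[1/2,\max_i\|x_i\|^2]$. So $\ln\det M(u)$ stays in an interval of length $\Delta=\bO(n\ln(\omega/\eps))$. At most $6/\eps$ steps have $\tau>1/2$, and each lowers $\ln\det M(u)$ by at most $\Delta$. Every other step changes it by at least $\eps/3-2n\tau$. If there are $\ell$ steps of the second kind, then $\ell\eps/3\le\Delta+6\Delta/\eps+6n/\eps$, which proves the claim.
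\end{proof}

\begin{corollary}
Fix $\eps\le\eps_0$ with $1/\eps$ an integer. For infinitely many $n$ there is an A-optimal design problem with $m\le2n$ and rational entries of $\bO(n)$ bits on which, with tolerance $\eps$, Algorithm 1 takes $\bO(n^2)$ iterations and Algorithm 2 takes $2^{\Omega(n)}$ iterations.
\end{corollary}
\begin{proof}
Take $b=1$ in Theorem \ref{main} and Proposition \ref{alg1}. Then $n=\Theta(K)$ and $\ln\omega=\Theta(K)$.
\end{proof}

\section{Conclusions}

For the away-step algorithm with uniform start and exact line search, the term $\omega/\eps$ in the bound of \cite{Ahi} has the correct order, even when the number of points is limited to an arbitrarily small fixed power of $\omega$. A guarantee like the one known for the D-criterion therefore requires a change to the algorithm or its starting point, for the A-criterion and for every other matrix mean with $-\infty<p<0$. Our examples are badly scaled and their constants are large, so they do not conflict with the good performance reported on random data. We have not determined whether the term $\omega\ln m$ in (\ref{upper}) is necessary, or how the worst case depends on $\omega$ when $m$ and $n$ are fixed.

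\end{document}
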